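# Can Every Diffusion Model Disentangle? Factoring Is as Easy as Learning the Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the independent subspaces of a distribution can be extracted in polynomial time from any accurate diffusion model. The algorithm queries the denoiser as a black box and uses no labels, paired views or data. The distribution may be any bounded law, and the model needs only inverse-polynomial $L^2$ error. The output is one decomposition into nearly independent blocks. It contains *every* nearly independent orthogonal splitting of the data, up to the unavoidable ambiguity among Gaussian directions. Consequently, a model trained on whitened data yields disentangled and editable representations under any invertible linear mixing. We also prove that whitening cannot be omitted. For a mixing matrix of constant condition number, a model of the raw data can have exponentially small error and still require exponentially many queries to reveal a single latent direction.

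## 1 Introduction

A generative model is most useful when one factor of a sample can be changed while the others stay fixed. Diffusion models (DMs) are widely used for such edits, although their training objective asks only for denoising. It is natural to ask whether good denoising already gives access to the factors.

Wang et al. [1] developed a theory of DM-based disentanglement under weak supervision. Their strongest guarantee concerns the *independent subspace model* (ISM) $X=A_ZZ+A_GG$, with independent content $Z$ and style $G$. It assumes orthogonal mixing, a known style map and a Lipschitz score, and it uses a dual-encoder network with a special regularizer. For unrestricted nonlinear mixing, some supervision or inductive bias is necessary [2]. In an ISM the factors are essentially determined by the distribution [3, 4], and the difficulty is to find them. Vempala and Xiao [5] posed this as the problem of *factoring a distribution*. Their general algorithm takes time exponential in the dimension of a factor and in the number of moments used.

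We ask whether a trained DM makes factoring easy, as it does sampling [6]. There are three obstacles. Dependence may be invisible to every moment of bounded order. An arbitrary distribution has no spectral gap on which to base a perturbation argument. Finally, the obvious independence test swaps coordinates between samples, and so queries the model away from the data, where its accuracy says nothing. Our contributions are as follows.

1. We give a polynomial-time reduction from factoring to $L^2$ score estimation (Theorem 4.1). It covers all bounded distributions, factors of any number and dimension, and approximate independence.
2. We deduce unsupervised disentanglement and editability for ISMs with arbitrary invertible mixing, provided that the data are whitened before training (Corollary 4.2).
3. We prove an unconditional exponential lower bound when they are not (Theorem 4.3).

Section 2 recalls DMs and Section 3 defines the task. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the proofs.

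## 2 Background: diffusion models

Let $X$ be a random vector in $\mathbb R^d$ and $B$ an independent Brownian motion. We use the parametrization
$$Y_\tau=\tau X+B_\tau,\qquad m(\tau,y)=\mathbb E[X\mid Y_\tau=y].$$
Thus $Y_\tau/\tau$ is $X$ with Gaussian noise of variance $1/\tau$. Up to a deterministic change of time and scale, this is the reversed Ornstein–Uhlenbeck process [7]. The density $p_\tau$ of $Y_\tau$ has score $\nabla\log p_\tau(y)=m(\tau,y)-y/\tau$, and
$$dY_\tau=m(\tau,Y_\tau)\,d\tau+dW_\tau \tag{1}$$
for a Brownian motion $W$.

A DM is a measurable estimate $\hat m$ of the denoiser $m$. Its *error at resolution* $\sigma>0$ is the number $\varepsilon$ given by
$$\varepsilon^2=\int_0^{1/\sigma^2}\mathbb E\|\hat m(\tau,Y_\tau)-m(\tau,Y_\tau)\|^2\,d\tau .$$
This is the excess score matching loss with likelihood weighting. Simulating (1) with $\hat m$ and rescaling gives approximate samples of
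$$Y:=X+\sigma N,\qquad N\sim\mathcal N(0,I).$$
A *query* is one evaluation of $\hat m$. Norms are Euclidean or Frobenius unless marked otherwise.

## 3 Unsupervised disentanglement

We make one assumption on the data. Appendix A.8 relaxes it to sub-Gaussian tails.

**Assumption 3.1.** $\|X\|\le R$ almost surely. We write $L=2+d+R/\sigma$.

In particular, $X$ may be discrete, multimodal or supported on a manifold.

**Definition 3.2 (dependence).** For orthogonal projections $P_1,\dots,P_k$ that sum to $I$, let
$$\operatorname{dep}(P_1,\dots,P_k)=d_{\rm TV}\Big(\operatorname{law}(Y),\ \bigotimes_j\operatorname{law}(P_jY)\Big).$$
We abbreviate $\operatorname{dep}(P)=\operatorname{dep}(P,I-P)$.

By Pinsker's inequality, small mutual information between $PY$ and $(I-P)Y$ implies small $\operatorname{dep}(P)$. Given an orthonormal basis $u_1,\dots,u_d$ and $S\subseteq[d]$, let $P_S$ project onto the span of $\{u_i:i\in S\}$. For a partition $\mathcal B$ of $[d]$ into *blocks*, $\operatorname{dep}(\mathcal B)$ refers to the corresponding projections.

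**Definition 3.3 ($(\delta,\alpha)$-factorization).** A $(\delta,\alpha)$-factorization consists of an orthonormal basis, a partition $\mathcal B$ of $[d]$ and a set $\mathcal G\subseteq[d]$ with the following properties.

- **(i) Independence.** $\operatorname{dep}(\mathcal B)\le\delta$, and $I(P_SY;P_{S^c}Y)\le\delta$ for every union $S$ of blocks.
- **(ii) Gaussian part.** Let $Y^\flat$ be $Y$ with its coordinates in $\mathcal G$ replaced by fresh independent Gaussians of the same means and variances. Then $d_{\rm TV}(Y,Y^\flat)\le\delta$.
- **(iii) Completeness.** For every orthogonal projection $P$ with $\operatorname{dep}(P)\le\alpha$, some union $S$ of blocks satisfies $|S|=\operatorname{rank}P$ and $\|(P-P_S)P_{\mathcal G^c}\|\le\delta$. If $|\mathcal G|\le1$, it also satisfies $\|P-P_S\|\le\delta$.

The exception for $\mathcal G$ is necessary, because a standard Gaussian splits along every subspace. Property (ii) certifies that only Gaussian directions are excepted.

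## 4 Theory: disentanglement from a trained diffusion model

### 4.1 Factoring an arbitrary distribution

**Overview.** We first compute a basis adapted to all approximate splittings at once, and then group its vectors into blocks. Time is counted in real arithmetic. Symmetric eigendecomposition and sampling from standard distributions are polynomial-cost primitives. The proof is in Appendix A.

The algorithm has two stages.

1. **Basis.** Run the sampler to a random time and complete it six times independently. A sixth moment of these siblings estimates the second moment of the posterior's third cumulant. Find the matrices that act almost identically on the three slots of this cumulant, and diagonalize a random one.
2. **Blocks.** In this basis, implement each Gaussian step of the sampler by rounding to a random lattice, with a separate seed for each coordinate. Join $i$ to $j$ if resampling seed $j$ changes output $i$ with noticeable probability. Return the connected components.

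**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $X$ satisfy Assumption 3.1, let $\delta\in(0,1/2)$, and put $\alpha=(\delta/L)^C$. Given $d,R,\sigma,\delta$ and query access to any DM with error $\varepsilon\le\alpha$, the algorithm uses at most $(L/\delta)^C$ queries and operations. With probability at least $1-\delta$, it returns a $(\delta,\alpha)$-factorization.*

> **Intuition.** A non-Gaussian direction can hide from many moments of the data. It cannot hide from the third cumulant of the posterior at all noise levels. That cumulant is a symmetric tensor, and its symmetry forces different splittings to commute on the non-Gaussian directions. This gives the basis. Lattice rounding then makes the model's output coincide exactly, with high probability, with the output of an ideal product sampler. Independence can therefore be tested by resampling seeds, and every query lies on an ordinary sampling trajectory.

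The theorem does not assume that an exact splitting exists. If some rank-$k$ splitting has dependence at most $\alpha$, a subset-sum computation on the block sizes finds a rank-$k$ splitting with mutual information at most $\delta$. Taking $\hat m=m$ also gives a structural statement: every bounded distribution has a factorization that is stable with polynomial dependence on the dimension.

### 4.2 Content and style without supervision

**Overview.** We apply Theorem 4.1 to the ISM and verify the two criteria proposed in [1], disentanglement and editability, with $Y$ as the noisy observation. The proof is in Appendix B.

Let $X=A_ZZ+A_GG$, where $Z$ and $G$ are independent and $[A_Z,A_G]$ is invertible. Let $\Pi$ be the projection onto the range of $A_Z$ along the range of $A_G$, so that $\Pi X=A_ZZ$.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that either the ranges of $A_Z$ and $A_G$ are orthogonal, or $\|\operatorname{Cov}X-I\|_{\rm op}\le\alpha/(6L)$. Suppose also that $Y$ is more than $\delta$ away, in total variation, from every product of a Gaussian on a plane and a law on its orthogonal complement. Then, with probability at least $1-\delta$, some union $S$ of the returned blocks has the following properties, where $\hat Z=P_SY$ and $\hat G=P_{S^c}Y$.*

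1. *Recovery: $\|P_S-\Pi\|_{\rm op}\le2\delta$.*
2. *Disentanglement: $I(\hat Z;\hat G)\le\delta$ and $\hat Z+\hat G=Y$.*
3. *Editability: if $\hat G'$ is an independent copy of $\hat G$, then*
$$\mathbb E_Z\,d_{\rm TV}\big(\operatorname{law}(Y\mid Z),\operatorname{law}(\hat Z+\hat G'\mid Z)\big)\le4L\delta .$$

Whitening changes only the mixing matrix. The covariance condition can therefore be arranged before training for any ISM with nonsingular covariance. The one thing left undetermined is which blocks to call content.

Since the laws of $Z$ and $G$ are arbitrary, the corollary covers $X=f(Z_0)+h(G_0)$ for nonlinear, stochastic, non-invertible $f,h$ with independent noises and values in complementary subspaces. It applies equally in the latent space of a latent DM.

### 4.3 Whitening cannot be omitted

**Overview.** One might hope to correct for non-orthogonal mixing after training. We show that no black-box method can do so in general, even with unlimited computation. The proof is in Appendix C.

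**Theorem 4.3.** *There are absolute constants $\kappa,C,c,\sigma_0>0$ with the following property. For every large $d=2n$, there are a random ISM and a DM for it whose mixing matrix $A=[A_Z,A_G]$ satisfies $AA^\top=\Lambda:=\operatorname{diag}(\kappa^2I_n,I_n)$. Call a unit vector* latent *if it is within distance $1/2$ of the range of $\Lambda^{-1/2}A_Z$ or of $\Lambda^{-1/2}A_G$. Then:*

1. *With probability at least $1-e^{-cd}$, we have $\|X\|\le C\sqrt d$, and the DM has error at most $e^{-cd}$ at every resolution.*
2. *Any algorithm with at most $e^{cd}$ samples of $X$ and $e^{cd}$ adaptive queries outputs a latent vector with probability at most $e^{-cd}$.*
3. *With probability at least $1-e^{-cd}$, every $(1/4,\alpha)$-factorization of $\Lambda^{-1/2}X$ at resolution $\sigma_0$ has $\mathcal G\ne[d]$, and every $u_i$ with $i\notin\mathcal G$ is latent.*

> **Intuition.** Content and style are words from two random codebooks, and the high-variance coordinates contain their sum. As the noise decreases, the two words become decodable together. Before that point the Gaussian denoiser is accurate. After it, a list of nearby codewords suffices, and the list almost never contains two that share a content or a style.

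By item 3 and Theorem 4.1, an accurate DM of $\Lambda^{-1/2}X$ reveals a latent vector in polynomial time. By item 2, an exponentially accurate DM of $X$ need not. Item 2 also shows that polynomially many samples cannot replace the DM in Theorem 4.1, since samples can be whitened for free.

## 5 Related works

**Diffusion model theory.** Chen et al. [6] reduced sampling to $L^2$ score estimation, and Chewi et al. [8] gave reductions from density and parameter estimation. Song [9] showed that accurate scores detect Gaussian pancakes, a particular ISM with one non-Gaussian direction. Boffi et al. [10] showed that independent components make scores statistically easier to learn. They observed that isotropic noise destroys non-orthogonal independence, and used whitening to restore it. Theorem 4.3 turns this observation into a lower bound for recovery. Hiding a random codebook behind an accurate oracle also underlies the sampling lower bound of Xun and Price [11]. Our lower bound further uses soft covering [12] and Patarin's comparison of transcripts [13].

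**Disentangled representation learning.** The ISM result of [1] includes an analysis of training. We take a trained model as given, and remove the supervision, orthogonality, smoothness and architectural assumptions. Recent nonlinear identifiability results use several domains and geometric conditions [14]. Exact uniqueness of independent subspaces, and its connection with block-diagonal Hessians, appear in [3, 4, 15]. Stability of related Gaussian characterizations is studied in [16]. The general algorithm of [5] takes time $d^{O(k+r)}$ to split off a $k$-dimensional factor up to $r$ moments.

**Ingredients of the algorithm.** Commutativity of the centre of a symmetric cubic form is due to Harrison [17]. Diagonalizing a random element of an approximate commutant follows Maehara and Murota [18]; see also [19]. Eldan and Mikulincer [20] deduced approximate Gaussianity from nearly deterministic posterior covariances. The lattice rounding is Wilson's layered multishift coupler [21]. Bogdanov and Wang [22] learn variable partitions of a function from pairwise dependence estimates under a product measure.

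## 6 Conclusion

For linear factors, accurate denoising of whitened data is enough for efficient disentanglement and editing. Without whitening, even exponential accuracy is not enough. Our results have three limitations. The exponent in Theorem 4.1 is large and unoptimized. The lower bound concerns black-box access to a worst-case accurate model. We make no claim about general nonlinear mixing.

## A Proof of Theorem 4.1

### A.1 Main proof

Rescale so that $\sigma=1$ and $Y=Y_1$. Projecting $\hat m$ onto the ball of radius $R$ does not increase its error, so assume $\|\hat m\|\le R$. The letter $C$ denotes absolute constants, and **$a\lesssim b$ means $a\le L^Cb$**.

For projections $P_j$ as in Definition 3.2 and independent copies $X^j$ of $X$, the vector $\sum_jP_jX^j$ has norm at most $\sqrt dR$. Adding $N$ to it gives the product law in that definition. For the pair $(P,I-P)$, we call this vector $X^P$.

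We use four elementary facts.

- **(F1)** Under any coupling of $X$ and $X'$, $d_{\rm TV}(X+N,X'+N)\le\mathbb E\|X-X'\|$. Hence $|\operatorname{dep}(P)-\operatorname{dep}(P')|\le2R\|P-P'\|_{\rm op}$.
- **(F2)** If two laws of a pair $(U,V)$ are at total variation distance $\eta$, their conditional laws of $V$ given $U$ are at average distance at most $2\eta$, under either law of $U$.
- **(F3)** Changing a law by $\eta$ in total variation changes the dependence of a $k$-part decomposition by at most $(k+1)\eta$.
- **(F4)** If $d_{\rm TV}(\nu,\nu')=\eta$, then $\|\mathbb E_\nu f-\mathbb E_{\nu'}f\|^2\le2\eta\,(\mathbb E_\nu\|f\|^2+\mathbb E_{\nu'}\|f\|^2)$.

**Lemma A.1 (stability).** *Let $X,X'$ have norm at most $\sqrt dR$, with denoisers $m,m'$, and let $\eta=d_{\rm TV}(Y_1,Y_1')$. Their path laws on $[0,1]$ are at total variation distance $\eta$. Moreover, for $\tau<1$,*
$$\mathbb E\|m(\tau,Y_\tau)-m'(\tau,Y_\tau)\|\lesssim\sqrt{\eta/(1-\tau)},\qquad D_{\rm KL}(Y_1\|Y_1')\lesssim\sqrt\eta .$$

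The *$K$-step sampler* draws $\tau_1$ uniformly from $[0,1/K]$. Set $\tau_0=0$, $\tau_k=\tau_1+(k-1)/K$ for $1\le k\le K$, $\tau_{K+1}=1$, and $h_k=\tau_{k+1}-\tau_k$. With $b_0=0$ and $b_k=\hat m(\tau_k,\cdot)$ for $k\ge1$, it starts at $\hat Y_0=0$ and draws
$$\hat Y_{k+1}\sim\mathcal N\big(\hat Y_k+h_kb_k(\hat Y_k),\,h_kI\big).$$
For a fixed grid, put
$$\hat\varepsilon^2=K^{-1}\sum_{k=1}^K\mathbb E\|b_k(Y_{\tau_k})-m(\tau_k,Y_{\tau_k})\|^2 .$$
Its average over $\tau_1$ is $\varepsilon^2$.

**Lemma A.2 (sampling).** *For a fixed grid, the laws of $(\hat Y_k)_k$ and $(Y_{\tau_k})_k$ are within $\hat\varepsilon+R/\sqrt K$ in total variation.*

**Lemma A.3 (basis).** *Let $\rho\in(0,1/2)$ and $\varepsilon\le\alpha=(\rho/L)^C$. In time $(L/\rho)^{O(1)}$ and with probability at least $1-\rho$, one can find an orthonormal basis and a set $\mathcal G$ such that:*

1. *$d_{\rm TV}(Y,Y^\flat)\le\rho$.*
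2. *For every $P$ with $\operatorname{dep}(P)\le\alpha$, some $S\subseteq[d]$ has $|S|=\operatorname{rank}P$, $\|(P-P_S)P_{\mathcal G^c}\|\le\rho$ and $\operatorname{dep}(P_S)\le\rho$.*

**Lemma A.4 (blocks).** *Let $\delta_1\in(0,1/2)$ and $\varepsilon\le\rho=(\delta_1/L)^C$, and fix an orthonormal basis. In time $(L/\delta_1)^{O(1)}$ and with probability at least $1-\delta_1$, one can find a partition $\mathcal B$ such that $\operatorname{dep}(\mathcal B)\le\delta_1$ and every $S$ with $\operatorname{dep}(P_S)\le\rho$ is a union of blocks.*

Take $\delta_1$ to be a large fixed power of $\delta/L$. Obtain $\rho$ from Lemma A.4 and then $\alpha$ from Lemma A.3. Run the algorithm of Lemma A.3, followed by that of Lemma A.4. Both succeed with probability at least $1-\delta$.

This gives property (ii) and the first assertions of (i) and (iii). For a union $S$ of blocks, $I(P_SY;P_{S^c}Y)$ is at most the KL divergence from the law of $Y$ to the product of its block marginals. By Lemma A.1, this is $\lesssim\sqrt{\delta_1}$.

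Finally, suppose $|\mathcal G|\le1$. In the computed basis, $P-P_S$ is symmetric and traceless, and its columns outside $\mathcal G$ have total norm at most $\rho$. Symmetry controls the off-diagonal entries of the remaining column, and the trace controls its diagonal entry. Hence $\|P-P_S\|\lesssim\rho$. The choice of $\delta_1$ makes both bounds at most $\delta$. ∎

### A.2 Proof of Lemma A.1

Given its endpoint, each path is a Brownian bridge whose law does not depend on the data distribution. The path laws therefore have the same total variation distance and KL divergence as the endpoint laws.

Given $Y_\tau=y$, the vector $(Y_1-y)/\sqrt{1-\tau}$ has mean $\sqrt{1-\tau}\,m(\tau,y)$ and second moment at most $dR^2+d$. The same holds for the primed process. Now (F2), (F4) and Jensen's inequality give the first bound.

By Girsanov's theorem,
$$D_{\rm KL}(Y_1\|Y_1')=\tfrac12\int_0^1\mathbb E\|m(\tau,Y_\tau)-m'(\tau,Y_\tau)\|^2d\tau. \tag{2}$$
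Since $\|m-m'\|\le2\sqrt dR$, integrating the first bound gives the second. ∎

### A.3 Proof of Lemma A.2

This is the standard argument [6, 7]. The process $m_\tau=m(\tau,Y_\tau)$ is a bounded martingale. For $k\ge1$ and $\tau\in[\tau_k,\tau_{k+1}]$, orthogonality of its increments gives
$$\mathbb E\|m_\tau-b_k(Y_{\tau_k})\|^2\le\mathbb E\|m_{\tau_k}-b_k(Y_{\tau_k})\|^2+\mathbb E\|m_{\tau_{k+1}}\|^2-\mathbb E\|m_{\tau_k}\|^2 .$$
Integrate and sum over $k$, noting that the interval $[0,\tau_1]$ contributes at most $R^2/K$. Girsanov's theorem bounds the KL divergence by $\frac12(\hat\varepsilon^2+2R^2/K)$. Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Lemma A.3

Let $\Sigma=\operatorname{Cov}X$, and let $T_\tau$ be the third central moment tensor of $X$ given $Y_\tau$. Draw $\tau$ uniformly from $[0,1]$ and put $\mathsf T=(1-\tau)^3T_\tau$. For a matrix $A$, let $A_{(i)}$ denote its action on slot $i$ of a tensor. Define a positive semidefinite matrix $J$, and a quadratic form $\mathcal Q$ on symmetric matrices, by
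$$u^\top Ju=\mathbb E\|\mathsf T(u,\cdot,\cdot)\|^2,$$
$$\mathcal Q(A)=\|[A,\Sigma]\|^2+\|[A,J]\|^2+\mathbb E\|(A_{(1)}-A_{(2)})\mathsf T\|^2 .$$
Their coefficients are bounded-degree polynomials in $\Sigma$ and $\Theta=\mathbb E[\mathsf T\otimes\mathsf T]$, both of which have norm $\lesssim1$.

The *$\theta$-clusters* of a symmetric matrix $H$ are obtained by cutting its spectrum at every gap of length at least $\theta$. Each cluster has diameter at most $d\theta$. If spectral projections $E_j$ of $H$ sum to $I$ and their eigenvalue sets are at least $\theta$ apart, then comparing entries in an eigenbasis gives
$$\Big\|A-\sum_jE_jAE_j\Big\|\le\|[A,H]\|/\theta. \tag{3}$$

We need two further lemmas.

**Lemma A.5 (joint diagonalization).** *Let $A_1,\dots,A_r$, with $r\le d^2$, be symmetric matrices of size at most $d$ with $\|[A_i,A_j]\|\le\beta$. Let $H=\sum_ig_iA_i$, with independent $g_i$ uniform on $[-1,1]$. With probability at least $1-\rho/2$, in any orthonormal eigenbasis of $H$, every $A_i$ has off-diagonal part of norm $\lesssim\sqrt\beta/\rho$.*

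**Lemma A.6 (Gaussian directions).** *Let $\theta\in(0,1)$, and let $u_i$, $i\in\mathcal G$, be orthonormal. Suppose that $u_i^\top Ju_i\lesssim\theta$ and $\|\Sigma u_i-s_iu_i\|\lesssim\theta$, where $s_i=u_i^\top\Sigma u_i$. Then $d_{\rm TV}(Y,Y^\flat)\lesssim\theta^{1/14}$.*

We use parameters $\alpha\le\xi\le\lambda\le\theta\le\rho$, to be fixed at the end.

**Step 1: estimation.** Given $(\tau,Y_\tau)$, draw six conditionally independent endpoints $Y^1,\dots,Y^6$. Put
$$D=2Y^1-Y^2-Y^3,\qquad D'=2Y^4-Y^5-Y^6 .$$
Each endpoint has conditional third cumulant $\mathsf T$. Since $D$ is centered and cumulants add, $\mathbb E[D^{\otimes3}\mid\tau,Y_\tau]=6\mathsf T$. Hence
$$\Theta=\tfrac1{36}\mathbb E[D^{\otimes3}\otimes D'^{\otimes3}],\qquad\Sigma=\operatorname{Cov}Y_1-I. \tag{4}$$

Perform this experiment with the sampler, using a fresh grid and branching at $\tau_k$ for uniform $k\in[K]$. This branching time is uniform on $[0,1]$. By Lemma A.2 and (F2), the law of the six endpoints is within $13(\varepsilon+R/\sqrt K)$ of the ideal law. All moments of order at most $12$ are $\lesssim1$ under both laws, because the drifts are bounded.

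Suppose $\varepsilon\le(\xi/L)^C$. By (F4) and Chebyshev's inequality, $(L/\xi)^{O(1)}$ queries then give symmetric estimates that satisfy, with probability at least $1-\rho/2$,
$$\|\hat\Sigma-\Sigma\|\le\xi,\qquad\|\hat J-J\|\le\xi,\qquad|\hat{\mathcal Q}(A)-\mathcal Q(A)|\le\xi\|A\|^2\ \text{ for all }A.$$
We work on this event. Let $\mathcal A$ be the span of the eigenvectors of $\hat{\mathcal Q}$ with eigenvalue at most $\lambda$. Then $\mathcal Q(A)\le2\lambda\|A\|^2$ on $\mathcal A$.

**Step 2: every splitting is near $\mathcal A$.** Let $\operatorname{dep}(P)\le\alpha$. Every posterior of $X^P$ is a product. Its covariance, its tensors $\mathsf T$ and its matrix $J$ are therefore block diagonal, so its form $\mathcal Q$ vanishes at $P$.

By (4), Lemma A.1, (F2) and (F4), the pairs $(\Sigma,\Theta)$ of $X$ and $X^P$ differ by $\lesssim\sqrt\alpha$. Thus $\mathcal Q(P)\lesssim\sqrt\alpha$. The eigenvalues of $\hat{\mathcal Q}$ are at least $-\xi$ on $\mathcal A$ and exceed $\lambda$ on $\mathcal A^\perp$. Therefore
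$$\operatorname{dist}(P,\mathcal A)^2\lesssim(\sqrt\alpha+\xi)/\lambda. \tag{5}$$

**Step 3: the Gaussian part.** Let $E_j$ be the projections onto the $\theta$-clusters of $\hat\Sigma$. For any $A$, write $\bar A=\sum_jE_jAE_j$, and put $J_0=\sum_jE_j\hat JE_j$.

One of the intervals $(k\theta,(k+1)\theta)$, $1\le k\le d+1$, contains no eigenvalue of $J_0$. Let $\Pi_0$ and $\Pi_*$ be the spectral projections of $J_0$ below and above it. They commute with every $E_j$, and
$$J_0\succeq\theta\Pi_*-\xi\Pi_0,\qquad\Pi_0J_0\Pi_0\preceq(d+1)\theta\,\Pi_0. \tag{6}$$

Choose an orthonormal basis $(u_i)_{i\in\mathcal G}$ of the range of $\Pi_0$, with each vector in the range of some $E_j$. These vectors satisfy $u_i^\top\hat Ju_i=u_i^\top J_0u_i\lesssim\theta$, and they are eigenvectors of $\hat\Sigma$ up to error $d\theta$. Lemma A.6 applies and gives
$$d_{\rm TV}(Y,Y^\flat)\lesssim\theta^{1/14}. \tag{7}$$

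For symmetric $A$, put $A^*=\Pi_*\bar A\Pi_*$ and $A^\circ=\Pi_0\bar A\Pi_0+A^*$. Let $A\in\mathcal A$ have norm at most $\sqrt d$. Its commutators with $\hat\Sigma$ and $\hat J$ have norm $\lesssim\sqrt\lambda$. By (3), $\|A-\bar A\|\lesssim\sqrt\lambda/\theta$. Hence $[\bar A,J_0]=\sum_jE_j[\bar A,\hat J]E_j$ has norm $\lesssim\sqrt\lambda/\theta$. A second use of (3) gives
$$\|A-A^\circ\|\lesssim\sqrt\lambda/\theta^2. \tag{8}$$

**Step 4: the remaining parts almost commute.** Let $A,B\in\mathcal A$ have norm at most $1$. Actions on different slots commute, and $\mathsf T$ is symmetric. Each step in the following chain therefore has $L^2$ error at most $\sqrt{2\lambda}$:
$$A_{(1)}B_{(1)}\mathsf T\approx A_{(1)}B_{(2)}\mathsf T\approx A_{(3)}B_{(2)}\mathsf T\approx A_{(3)}B_{(1)}\mathsf T\approx B_{(1)}A_{(1)}\mathsf T .$$
With $F=[A,B]$, it follows that
$$\operatorname{tr}(FJF^\top)=\mathbb E\|F_{(1)}\mathsf T\|^2\le32\lambda .$$

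By (8), $F'=[A^\circ,B^\circ]$ satisfies $\operatorname{tr}(F'\hat JF'^\top)\lesssim\lambda/\theta^4$. Since $F'$ commutes with every $E_j$, we may replace $\hat J$ by $J_0$ in this trace. Also $F'\Pi_*=[A^*,B^*]$. Now (6) gives
$$\|[A^*,B^*]\|^2\lesssim\lambda/\theta^5 .$$

Take an orthonormal basis $A_1,\dots,A_r$ of $\mathcal A$. Apply Lemma A.5 to $A_1^*,\dots,A_r^*$ on the range of $\Pi_*$, and let $(u_i)_{i\notin\mathcal G}$ be the resulting eigenbasis. This completes the basis, with $P_{\mathcal G^c}=\Pi_*$. The total failure probability is at most $\rho$.

**Step 5: rounding.** Let $\operatorname{dep}(P)\le\alpha$. By (5), (8) and Lemma A.5, $P$ is within
$$\zeta\lesssim\sqrt{(\sqrt\alpha+\xi)/\lambda}+\sqrt\lambda/\theta^2+(\lambda/\theta^5)^{1/4}/\rho$$
of a symmetric matrix that commutes with $\Pi_*$ and is diagonal on its range. Rounding the eigenvalues of that matrix to $\{0,1\}$ gives a nearest orthogonal projection $P'$, which has the same two properties. Thus $\|P-P'\|\le2\zeta$, and the ranks agree when $2\zeta<1$.

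Let $S$ consist of the $i\notin\mathcal G$ with $P'u_i=u_i$, together with any $\operatorname{rank}(P'\Pi_0)$ elements of $\mathcal G$. Then $|S|=\operatorname{rank}P$ and $\|(P-P_S)\Pi_*\|\le2\zeta$.

Under the law of $Y^\flat$, the coordinates in $\mathcal G$ are independent of each other and of the rest. The dependence of $P_S$ under this law thus equals that of the pair $(\Pi_*P'Y,\Pi_*(I-P')Y)$. By data processing, it is at most $\operatorname{dep}(P')$. Using (F1), (F3) and (7), we obtain
$$\operatorname{dep}(P_S)\lesssim\theta^{1/14}+\alpha+\zeta .$$

Choose successively $\theta=(\rho/L)^C$, $\lambda=(\theta/L)^C$, $\xi=(\lambda/L)^C$ and $\alpha=(\xi/L)^C$, with $C$ large. All the required bounds are then at most $\rho$. ∎

### A.5 Proof of Lemma A.4

Work in the given basis, and set $t=\delta_1/(2d^2)$, $a=t/32$ and $K=\lceil(2L/a)^2\rceil$. Draw one grid and keep it fixed. With probability at least $1-\delta_1/2$, it satisfies $\hat\varepsilon\le\rho\sqrt{2/\delta_1}$. For large $C$, this gives $\hat\varepsilon+R/\sqrt K\le a$.

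**Seeds.** To sample $\mathcal N(\mu,h)$, draw $r\sim\chi_3$ and $U$ uniform on $[0,1]$. Return the point of $2\sqrt h\,r(\mathbb Z+U)$ nearest to $\mu$.

Given $r$, the displacement from $\mu$ is uniform on $[-\sqrt h\,r,\sqrt h\,r]$. A coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$, so the displacement is indeed $\mathcal N(0,h)$. With the same $(r,U)$, two means $\mu,\mu'$ give different outputs with probability at most
$$\mathbb E\frac{|\mu-\mu'|}{2\sqrt h\,r}\le\frac{|\mu-\mu'|}{\sqrt h}. \tag{9}$$

Implement every coordinate of every step in this way. Let $\omega_i$ collect the randomness used for coordinate $i$, and let $F(\omega)$ be the sampler's output. Define
$$w_{ij}=\Pr[F(\omega)_i\ne F(\omega^{(j)})_i],$$
where $\omega^{(j)}$ is $\omega$ with $\omega_j$ resampled. Polynomially many runs estimate all $w_{ij}$ within $t/4$, with probability at least $1-\delta_1/2$. Join $i$ and $j$ if the estimate of $w_{ij}$ or of $w_{ji}$ exceeds $t/2$. Let $\mathcal B$ be the set of connected components.

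**Independence.** For each block $B$, form $\omega^B$ by keeping the seeds in $B$ and resampling all others, independently for different blocks. The vectors $F(\omega^B)_B$ are independent, and each has the law of $F(\omega)_B$. Resampling one seed at a time shows that
$$\Pr[F(\omega)_B\ne F(\omega^B)_B]\le\sum_{i\in B,\,j\notin B}w_{ij}.$$
Each term is at most $t$. The law of $F(\omega)$ is therefore within $d^2t$ of the product of its block marginals. Lemma A.2 and (F3) give
$$\operatorname{dep}(\mathcal B)\le d^2t+(d+1)a\le\delta_1 .$$

**Completeness.** Let $\operatorname{dep}(P_S)\le\rho$, and let $m^S$ be the exact denoiser of $X^{P_S}$. Define $F^S$ in the same way as $F$, with $m^S$ in place of $\hat m$. Then $F^S(\omega)_S$ depends only on $\omega_S$, and likewise for $S^c$. So $w_{ij}\le2\Pr[F\ne F^S]$ whenever $S$ separates $i$ from $j$.

Suppose that the two runs agree at time $\tau_k$, with common value $y$. By (9), they separate at the next step with conditional probability at most
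$$q_k(y)=\sqrt{dh_k}\,\|b_k(y)-m^S(\tau_k,y)\|.$$
The initial step is identical in both runs.

The probability of a first separation at a step $k$ for which $\sum_{l\le k}q_l(\hat Y_l)\le a$ is at most $a$. This follows by summing the conditional probabilities over those steps. Lemma A.2 and Markov's inequality now give
$$\Pr[F\ne F^S]\le a+\Pr\Big[\sum_{k=1}^Kq_k(\hat Y_k)>a\Big]\le2a+\frac1a\sum_{k=1}^K\mathbb E\,q_k(Y_{\tau_k}).$$

Since $h_k\le1-\tau_k$, Cauchy–Schwarz and Lemma A.1 bound the last sum by $\sqrt{dK}\,\hat\varepsilon+KL^{O(1)}\sqrt\rho$. This is at most $a^2$ when the exponent defining $\rho$ is large.

Hence $w_{ij}\le6a<t/4$, and no edge crosses $S$. For the fixed grid, this bound holds for all such $S$ simultaneously. ∎

### A.6 Proof of Lemma A.5

We may assume $\beta>0$. Fix $i$ and condition on $H'=\sum_{j\ne i}g_jA_j$. Replace each $\sqrt\beta$-cluster of $A_i$ by one of its eigenvalues, obtaining $\tilde A$. Delete the blocks of $H'$ between different clusters, obtaining $\tilde H$. Then $\tilde A$ and $\tilde H$ commute, and (3) gives
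$$\|A_i-\tilde A\|+\|H'-\tilde H\|\lesssim\sqrt\beta .$$

Let $(x_a,y_a)$ be the joint eigenvalues of $(\tilde A,\tilde H)$, and put $\gamma=\rho/(2d^4)$. With probability at least $1-d^2\gamma$ over $g_i$, all pairs $a,b$ satisfy
$$|y_a-y_b+g_i(x_a-x_b)|\ge\gamma|x_a-x_b| .$$
On this event, $\tilde A=\phi(\tilde H+g_i\tilde A)$ for a $\gamma^{-1}$-Lipschitz function $\phi:\mathbb R\to\mathbb R$.

For symmetric $U,V$ with eigenpairs $(\mu_a,e_a)$ and $(\nu_b,f_b)$, we have
$$\|\phi(U)-\phi(V)\|^2=\sum_{a,b}|\phi(\mu_a)-\phi(\nu_b)|^2\langle e_a,f_b\rangle^2\le\gamma^{-2}\|U-V\|^2 .$$
Thus $\|A_i-\phi(H)\|\lesssim\sqrt\beta/\rho$. The matrix $\phi(H)$ is diagonal in every eigenbasis of $H$. A union bound over $i$ finishes the proof. ∎

### A.7 Proof of Lemma A.6

Center $X$; this changes neither $\Sigma$ nor $J$. Write $m_\tau=m(\tau,Y_\tau)$ and $\Gamma_\tau=\operatorname{Cov}(X\mid Y_\tau)$. The standard stochastic localization equations [7, 23] are
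$$dm_\tau=\Gamma_\tau\,dW_\tau,\qquad d\Gamma_\tau=T_\tau(\cdot,\cdot,dW_\tau)-\Gamma_\tau^2\,d\tau .$$

Fix $u=u_i$ and $s=s_i$. Put $s_\tau=s/(1+s\tau)$ and $z_\tau=\Gamma_\tau u-s_\tau u$. Then
$$dz_\tau=T_\tau(u,\cdot,dW_\tau)-(\Gamma_\tau+s_\tau I)z_\tau\,d\tau .$$
The drift is contracting. For every $v\in(0,1)$, Itô's formula therefore gives
$$\sup_{\tau\le1}\mathbb E\|z_\tau\|^2\le\|z_0\|^2+\int_0^1\mathbb E\|T_\tau(u,\cdot,\cdot)\|^2d\tau\le\|z_0\|^2+v^{-6}u^\top Ju+v(2R)^6 .$$
In the last step we split the integral at $1-v$. With $v=\theta^{1/7}$, the right side is $\lesssim\theta^{1/7}$.

The process $r_\tau=(1+s\tau)\langle u,m_\tau\rangle-s\langle u,Y_\tau\rangle$ starts at zero. By (1), it satisfies $dr_\tau=(1+s\tau)\langle z_\tau,dW_\tau\rangle$. Hence $\mathbb Er_1^2\lesssim\theta^{1/7}$. The score formula gives
$$\partial_u\log p_1(Y)+\frac{\langle u,Y\rangle}{1+s}=\frac{r_1}{1+s}.$$

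Let $\gamma=\bigotimes_{i\in\mathcal G}\mathcal N(0,1+s_i)$. The Gaussian log-Sobolev inequality states that
$$D_{\rm KL}(\nu\|\gamma)\le\tfrac12\max_i(1+s_i)\,\mathbb E_\nu\|\nabla\log(d\nu/d\gamma)\|^2 .$$
Apply it to the conditional law of $P_{\mathcal G}Y$ given $P_{\mathcal G^c}Y$, whose score is $P_{\mathcal G}\nabla\log p_1$. Averaging gives $D_{\rm KL}(Y\|Y^\flat)\lesssim\theta^{1/7}$, and Pinsker's inequality concludes. ∎

### A.8 Extension to sub-Gaussian data

Let $\sigma=1$ and $R\ge1$. Put $\bar X=X\mathbf 1\{\|X\|\le R\}$ and $\beta=\mathbb E[\|X\|^2;\|X\|>R]$.

At each $\tau$, the risk of the clipped model on $\bar X$ exceeds the risk of $\hat m$ on $X$ by at most $\beta$. Using the Bayes denoiser of $\bar X$ on $X$ shows that the Bayes risk of $X$ exceeds that of $\bar X$ by at most $4\beta$. The clipped model therefore has squared error at most $\varepsilon^2+5\beta$ for $\bar X$. Also $d_{\rm TV}(X,\bar X)\le\beta$.

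For sub-Gaussian $X$, a logarithmic increase in $R$ makes $\beta\ll\alpha^2$. By (F3), Theorem 4.1 applied to $\bar X$ then gives its total variation and recovery conclusions for $X$. The Gaussian parameters in (ii) are those of $\bar X+N$.

## B Proof of Corollary 4.2

In the orthogonal case, put $P=\Pi$. Otherwise put $P=\Sigma^{-1/2}\Pi\Sigma^{1/2}$, where $\Sigma=\operatorname{Cov}X$. By independence, $\Pi\Sigma=\operatorname{Cov}(\Pi X)$ is symmetric, so $P$ is an orthogonal projection. It satisfies $\|P-\Pi\|_{\rm op}\le3\|\Sigma-I\|_{\rm op}$. In both cases, $\|P-\Pi\|_{\rm op}\le\alpha/(2L)$.

Let $X'$ be an independent copy of $X$. The vector $\Pi X+(I-\Pi)X'$ has the law of $X$, even conditionally on $Z$. By (F1), $\operatorname{dep}(P)\le2L\|P-\Pi\|_{\rm op}\le\alpha$.

The non-Gaussianity hypothesis and property (ii) force $|\mathcal G|\le1$. Property (iii) then gives item 1, and property (i) gives item 2.

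For item 3, note that $\hat Z+\hat G'$ is $P_SX+(I-P_S)X'$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Its noiseless part is within $4R\delta$ of $\Pi X+(I-\Pi)X'$. Apply (F1) conditionally on $Z$. ∎

## C Proof of Theorem 4.3

### C.1 Main proof

Let $\kappa$ be a large constant that is a perfect square, and let $M=\kappa^{n/2}$. Draw independent $a_1,\dots,a_M,b_1,\dots,b_M\sim\mathcal N(0,I_n)$ and a Haar orthogonal $n\times n$ matrix $O$. Define
$$A(a,b)=\tfrac1{\sqrt2}\big(\kappa(a+b),\ O^\top(a-b)\big),\qquad c_{ij}=A(a_i,b_j).$$
Let $Z$ and $G$ be independent and uniform on the $a_i$ and the $b_j$. Then $X$ is uniform on the codewords $c_{ij}$. Given $O$, each codeword has law $\gamma=\mathcal N(0,\Lambda)$.

Write $x=(x',x'')$ for the two halves of a vector. Put $\tau_*=2^{-10}$ and $r=64\sqrt n$. A *cylinder* is a set $\{x:\|x'-z\|\le r\}$. The model is defined as follows.

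- For $\tau\le\tau_*$, let $\hat m(\tau,y)=(\Lambda^{-1}+\tau I)^{-1}y$, the denoiser of $\gamma$.
- For $\tau>\tau_*$, let $\hat m(\tau,y)$ be the posterior mean conditioned on the cylinder with center $y'/\tau$. Set it to zero if that cylinder contains no codeword.

**Lemma C.1 (accuracy).** *Item 1 of Theorem 4.3 holds.*

**Lemma C.2 (secrecy).** *Consider an algorithm with $q=\lfloor e^n\rfloor$ samples and $q$ queries. The joint law of $O$ and the algorithm's output is within $Ce^{-n}$, in total variation, of a law under which they are independent and $O$ is Haar.*

The projection of a unit vector $u$ onto the range of $\Lambda^{-1/2}A_Z$ has squared norm $\frac12+\langle u',Ou''\rangle$. A latent vector thus has $|\langle u',Ou''\rangle|\ge1/4$. For $u$ independent of $O$, this has probability at most $2e^{-n/8}$. Lemma C.2 gives item 2.

For item 3, note that $\Lambda^{-1/2}A$ is orthogonal. With probability at least $1-e^{-cd}$, both codebooks have empirical covariance at least $I/2$, and hence so does $\Lambda^{-1/2}X$.

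Let $Y=\Lambda^{-1/2}X+\sigma_0N$. With probability at least $3/4$, $Y$ lies in a union of $M^2$ balls of radius $2\sigma_0\sqrt d$. If $\mathcal G=[d]$, then $Y^\flat$ has density at most $1$. It gives this union mass at most $\kappa^n(C\sigma_0)^{2n}$, which is below $1/4$ for small $\sigma_0$. This contradicts (ii).

Finally, apply (iii) to the exact content projection. It puts every $u_i$ with $i\notin\mathcal G$ within $1/4$ of one of the two subspaces. ∎

### C.2 Proof of Lemma C.1

A Gaussian tail bound gives $R:=\max_{ij}\|c_{ij}\|\le C\sqrt d$ with probability at least $1-e^{-n}$.

**Low noise.** For $\tau>\tau_*$, the quantity $\|\hat m-m\|^2$ is at most $4R^2$ times the posterior mass outside the cylinder. The mean of that mass is
$$\Pr[\chi_n^2>r^2\tau]\le2^{n/2}e^{-n\tau/\tau_*}.$$
The error integrated over $(\tau_*,\infty)$ is therefore at most $4R^22^{n/2}e^{-n}$.

**High noise.** Let $f$ be the density of $\mathcal N(0,\tau_*^2\Lambda+\tau_*I)$. As in (2), the error integrated over $[0,\tau_*]$ equals $2D_{\rm KL}(Y_{\tau_*}\|f)$.

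Fix $O$. Let $f(y\mid a,b)$, $f(y\mid a)$ and $f(y\mid b)$ be the conditional densities of $\tau_*A(a,b)+B_{\tau_*}$, where unspecified inputs are standard Gaussian. By symmetry, we may assume that $y=Y_{\tau_*}$ is generated from $(a_1,b_1)$. Jensen's inequality over the other words gives
$$\mathbb E\,D_{\rm KL}(Y_{\tau_*}\|f)\le\mathbb E\log\Big(1+\frac{f(y\mid a_1,b_1)}{M^2f(y)}+\frac{f(y\mid a_1)+f(y\mid b_1)}{Mf(y)}\Big).$$

Let $\chi$ be the squared Mahalanobis norm of $y$ under $f$, so that $\chi\sim\chi^2_{2n}$. Bound each conditional density by its maximum, and use $A_Z^\top A_Z=A_G^\top A_G=\frac{\kappa^2+1}2I$. For $\kappa\ge32$, this gives
$$\frac{f(y\mid a,b)}{f(y)}\le\big[(1+\tau_*\kappa^2)(1+\tau_*)\big]^{n/2}e^{\chi/2}\le(\kappa/16)^ne^{\chi/2},$$
$$\frac{f(y\mid a)}{f(y)},\ \frac{f(y\mid b)}{f(y)}\le2^ne^{\chi/2}.$$
Since $\log(1+x)\le\sqrt x$ and $\mathbb Ee^{\chi/4}=2^n$, for large $\kappa$ we obtain
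$$\mathbb E\,D_{\rm KL}(Y_{\tau_*}\|f)\le2^n\big(16^{-n}+2^{n+1}/M\big)^{1/2}\le2^{1-n}.$$
Markov's inequality completes the proof. ∎

### C.3 Proof of Lemma C.2

Every answer of the model can be computed from the unlabeled list of codewords in one cylinder. We may therefore give the algorithm $q$ adaptive *cylinder queries* instead. We may also fix its internal randomness.

Except with probability $q^2/M$, the samples have distinct rows and distinct columns. By symmetry we take them to be $c_{11},\dots,c_{qq}$, and call the other codewords *hidden*.

The *view* consists of the samples $x_1,\dots,x_q$ and the set $\{x_{q+1},\dots,x_\ell\}$ of hidden points discovered. It determines the output and the union $\mathcal U$ of the queried cylinders.

We compare this experiment with a *null experiment*. There, the samples are independent draws from $\gamma$, the hidden points form an independent Poisson process of intensity $M^2\gamma$, and $O$ is independent of both.

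A ball of radius $\varrho$ in $\mathbb R^n$ has mass at most $(e\varrho^2/(ns^2))^{n/2}$ under any Gaussian with covariance $s^2I$. With $C_0=64\sqrt e$, it follows that for every fixed union $\mathcal U$ of $q$ cylinders,
$$\mu:=M^2\gamma(\mathcal U)\le qC_0^n,\qquad\Pr[c_{ij}\in\mathcal U\mid O,a_i]\le p:=q(\sqrt2C_0/\kappa)^n. \tag{10}$$
The second bound also holds with $b_j$ in place of $a_i$.

Let $x_{kl}$ be the point with the content of $x_k$ and the style of $x_l$. Its first half is
$$x_{kl}'=\tfrac12(x_k'+x_l')+\tfrac\kappa2\,O(x_k''-x_l''). \tag{11}$$
Call the pair $(O,\text{view})$ *good* if $\ell\le\ell_0:=2e^nqC_0^n$ and $x_{kl}\notin\mathcal U$ for all $k\ne l$. The bound $\ell_0$ does not depend on $\kappa$.

**Null pairs are usually good.** Given the past, the process outside the explored region is still Poisson. Thus $\mathbb E\ell\le2qC_0^n$, and $\Pr[\ell>\ell_0]\le e^{-n}$.

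Cylinders constrain only first halves. The second halves of the known points, in order of discovery, are therefore independent standard Gaussians. By the ball estimate, there is a constant $c_0>0$, independent of $\kappa$, such that the first $\ell_0$ of them are pairwise $c_0\sqrt n$ apart except with probability $e^{-n}$.

Given such a view, (11) is uniform on a sphere of radius at least $\kappa c_0\sqrt n/2$. A cap of angular radius $\varphi\le\pi/2$ has measure at most $(\sin\varphi)^{n-1}$. Hence $x_{kl}$ lies in a given cylinder with probability at most $(256/(\kappa c_0))^{n-1}$. For large $\kappa$, a union bound over $q\ell_0^2$ choices gives at most $e^{-n}$. So a null pair is good with probability at least $1-3e^{-n}$.

**Good pairs are almost as likely in the real experiment.** Fix a good pair and put $s=\ell-q$. Given the samples, this view occurs exactly when the hidden points in $\mathcal U$ are $x_{q+1},\dots,x_\ell$. We take densities with respect to $\gamma^{\otimes\ell}/s!$. By the Mecke formula, the null density is $M^{2s}e^{-\mu}$.

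In the real experiment, count only configurations in which all $\ell$ points have distinct rows and distinct columns. The density is then at least
$$M^{2s}(1-2\ell^2/M)\,\pi, \tag{12}$$
where $\pi$ is the probability that no other codeword lies in $\mathcal U$, given $c_{kk}=x_k$ for all $k\le\ell$.

This conditioning fixes $a_k,b_k$ for $k\le\ell$ and leaves the other words independent. By goodness, $c_{kl}\notin\mathcal U$ for distinct $k,l\le\ell$. Consider the remaining events $\{c_{ij}\in\mathcal U\}$, with probabilities $p_{ij}$. By (10),
$$p_{ij}\le p,\qquad\sum p_{ij}\le\mu+2\ell Mp .$$
Each event is mutually independent of all but at most $2M$ others, namely those in its row or column.

We use the Lovász local lemma [24] in the following form. If numbers $z_{ij}\in[0,1)$ satisfy $p_{ij}\le z_{ij}\prod(1-z_{i'j'})$, with the product over the neighbors of $(i,j)$, then no event occurs with probability at least $\prod_{ij}(1-z_{ij})$.

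For large $\kappa$ we have $Mp\le1/8$, and $z_{ij}=(1+8Mp)p_{ij}$ satisfies the hypothesis. Using $1-z\ge e^{-z-z^2}$ for $z\le1/2$, we get
$$\pi\ge\exp\big(-(1+12Mp)(\mu+2\ell Mp)\big)\ge e^{-\mu}\exp\big(-12Mp(\mu+\ell)\big).$$

Now $Mp=q(\sqrt2C_0/\sqrt\kappa)^n$, while $\mu,\ell\le\ell_0$. For large $\kappa$, (12) is therefore at least $1-e^{-n}$ times the null density.

Integrating over the good pairs bounds the total variation distance between the two experiments by $4e^{-n}+q^2/M\le Ce^{-n}$. In the null experiment, the output is independent of $O$. ∎
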